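\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\dg}{\dot\gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Mean Field Games with state constraints on almost convex sets: pointwise solutions and the modulus of continuity of the velocity field}
\author{Claude}
\date{Autonomous unpublished manuscript}

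\begin{document}
\maketitle

\begin{abstract}
We study first order Mean Field Games with a uniformly convex Lagrangian of quadratic growth and a state constraint. For $C^2$ domains, Cannarsa, Capuani and Cardaliaguet proved that mild solutions satisfy the Mean Field Game system with a continuous velocity field. We extend their theorem to all bounded $C^1$ domains and, more generally, to compact almost convex sets which either have a Lipschitz boundary or satisfy a Dini condition. In this setting we also prove the converse, and we give an explicit modulus of continuity for the field away from the initial and final times. For $C^{1,\omega}$ domains this modulus is optimal, whatever $\omega$ is. In particular, the best H\"older exponent for $C^{1,\alpha}$ domains is $\alpha/(1+\alpha)$.
\end{abstract}

\section{Introduction}
Mean Field Games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria among a continuum of small players. In the deterministic case, the value function $u$ of a player and the distribution $m$ of the population are expected to solve
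\begin{equation}\label{mfg}
\begin{cases}
-\partial_t u+H(x,Du)=F(x,m(t)),\\
\partial_t m-\operatorname{div}(mD_pH(x,Du))=0,\\
m(0)=m_0,\qquad u(T,x)=G(x,m(T)).
\end{cases}
\end{equation}
We are concerned with players who must remain in a compact set $K\subset\R^n$. Then $u$ is not smooth and $m(t)$ may charge the boundary of $K$, so the drift in the second equation has no obvious meaning.

When $K$ is the closure of a $C^2$ domain, this difficulty was resolved in three papers. Cannarsa and Capuani \cite{CC} constructed equilibria as measures on trajectories and called the resulting pairs $(u,m)$ \emph{mild solutions}. Cannarsa, Capuani and Cardaliaguet showed in \cite{CCC1} that optimal trajectories are of class $C^{1,1}$. In \cite{CCC} they deduced that $u$ is semiconcave with modulus $Cr^{1/2}$, and obtained their main theorem: $m$ solves
\begin{equation}\label{ce}
\partial_t m+\operatorname{div}(Vm)=0
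\end{equation}
for a bounded continuous field $V$, which on the support of $m$ is computed from the superdifferential of $u$. That theorem gives no modulus of continuity for $V$ and does not say whether the system determines the equilibrium.

Later work includes the ergodic problem \cite{CCMW} and minimal-time games \cite{SM}. Albano, Basco and Cannarsa \cite{ABC} showed that the semiconcavity exponent $1/2$ is optimal outside a ball. Mitake and Ni \cite{MN} obtained the same exponent for Neumann problems in $C^2$ domains. Gianatti, Mierez and Silva \cite{GMS} recently constructed and approximated equilibria, with bounded velocities, in nonsmooth domains with quasiconvex closure, without a PDE characterization in that generality. The proof in \cite{CCC} does not apply to such domains, because it uses the second derivatives of the distance to the boundary.

In this paper we prove the theorem of \cite{CCC}, in quantitative form, without any curvature bound. We call $K$ \emph{$\omega$-almost convex} if nearby points $y,z\in K$ can be joined in $K$ by a curve of length at most $|y-z|(1+C\omega(|y-z|)^2)$, where $\omega$ is a concave modulus. We treat two classes of such sets:
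\begin{itemize}
\item closures of Lipschitz domains, with arbitrary $\omega$; here we put $\theta=\omega$;
\item arbitrary compact sets, provided that $\theta(r):=\int_0^r\omega(s)s^{-1}ds$ is finite.
\end{itemize}
The first class contains all bounded $C^1$ domains. The second contains all compact convex sets, sets of positive reach, $C^{1,\alpha}$ manifolds with corners, and power cusps. The Lagrangian is uniformly convex with bounded Hessian in the velocity, as in \cite{CCC}. The running cost need only be Lipschitz in $x$ and continuous in $m$, and $G$ need only be continuous (see Subsection \ref{ss:ass}).

Define $\theta^*$ by $\theta^*(r\theta(r))=\theta(r)$. Our main result, Theorem \ref{main}, says that for every mild solution the function $u$ is differentiable, relative to $K$, at each point of the support of $m$ with $0<t<T$, boundary points included. Moreover, \eqref{ce} holds with a bounded field $V$ which equals $-D_pH(x,Du)$ at these points and satisfies
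\[
|V(t,x)-V(s,y)|\le C_\eps\,\theta^*(|t-s|+|x-y|)\qquad\text{for } s,t\in[\eps,T-\eps].
\]
Thus $V$ is locally H\"older continuous with exponent $1/2$ in the setting of \cite{CCC} and on every set of positive reach, and with exponent $\alpha/(1+\alpha)$ in $C^{1,\alpha}$ domains. Under the same assumptions, every solution of \eqref{mfg} is a mild solution (Theorem \ref{converse}). Consequently, the system itself has exactly one solution under strict Lasry--Lions monotonicity.

Examples show that little more can be expected. For every $\omega$ there is a game with smooth data in a planar $C^{1,\omega}$ domain for which the modulus $\omega^*$ is attained. For every $\omega$ violating the Dini condition there is a game on an $\omega$-almost convex curve for which no continuous field satisfies \eqref{ce}. Continuity can also fail at a reentrant corner. In an arbitrary Lipschitz domain we still obtain \eqref{ce} with a bounded Borel field determined by $u$ (Proposition \ref{lip}).

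We do not use the maximum principle. Instead, we compare a minimizer with almost straight curves, which bounds the mean oscillation of its velocity. Under the Dini condition this gives continuity of the velocity. In a Lipschitz domain the momentum is monotone in all inward directions, up to a Lipschitz term, and this replaces the Dini condition. Several ingredients have precedents. Almost convex sets with power moduli, and their geodesics, were studied by Lytchak \cite{Ly}. Alexander and Alexander \cite{AA} proved that shortest paths around a $C^1$ obstacle are $C^1$. Deriving semiconcavity from a comparison of constrained and free actions is the method of \cite{MN}, where its relevance to state constraints is also pointed out. Our estimate for two trajectories adapts Mather's crossing argument \cite{Ma}.

Section 2 describes the constraint sets and the variational problem. Section 3 contains the sensitivity relations. In Section 4 we apply them to the MFG system. The examples are collected in the Appendix.

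\section{Preliminaries}
Throughout, $K\subset\R^n$ is nonempty and compact, and $T>0$. An \emph{arc} is an absolutely continuous map $\gamma$ from a compact subinterval of $[0,T]$ into $K$, and its \emph{speed} is $\|\dg\|_\infty$. We write $\fint$ for averages and $\PP(X)$ for the Borel probability measures on $X$, with the narrow topology. Constants $C$ depend on $K$, $\omega$, $T$ and the constants in the assumptions. Further dependence is shown by a subscript, which we drop inside proofs.

\subsection{Almost convex sets}
A \emph{modulus} is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Since $\omega(r)/r$ is nonincreasing, we have $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$, and $r\le C\omega(r)$ for bounded $r$. We define $\omega^*$ by
\[
\omega^*(r\omega(r))=\omega(r)\qquad(r\ge0).
\]
This function is increasing and $\omega^*(\rho)/\rho$ is decreasing, so $\omega^*$ is subadditive. Also $\omega(\rho)\le\omega^*(\rho)$ for small $\rho$. If $\omega(r)=r^\alpha$ with $0<\alpha\le1$, then $\omega^*(\rho)=\rho^{\alpha/(1+\alpha)}$. A map is of class $C^{1,\omega}$ if its derivative has modulus of continuity $C\omega$.

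\begin{definition}
The set $K$ is \emph{$\omega$-almost convex} if there are $\rho_0,C_0>0$ such that any $y,z\in K$ with $|y-z|\le\rho_0$ are joined in $K$ by a curve whose length $\ell$ satisfies
\begin{equation}\label{ac}
\ell^2\le|y-z|^2\big(1+C_0\,\omega(|y-z|)^2\big).
\end{equation}
\end{definition}

Let $r=b-a>0$ and $|z-y|\le Rr\le\rho_0$. Parametrizing such a curve on $[a,b]$ with constant speed, we get an arc $\xi$ which we call a \emph{chord} from $(a,y)$ to $(b,z)$. Its speed is at most $CR$. Its mean velocity is $w=(z-y)/r$, and $\int_a^b|\dot\xi-w|^2=(\ell^2-|z-y|^2)/r$. Therefore
\begin{equation}\label{chord}
\int_a^b|\dot\xi-v|^2\le r\Big|\frac{z-y}{r}-v\Big|^2+C_R\,r\,\omega(r)^2\qquad\forall v\in\R^n.
\end{equation}

We shall use the following conditions. Each comes with a modulus $\theta\ge\omega$.
\begin{enumerate}
\item[(K1)] $K$ is $\omega$-almost convex and $\int_0^1\omega(s)s^{-1}ds<\infty$. We set $\theta(r)=\int_0^r\omega(s)s^{-1}ds$.
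\item[(K2)] $K$ is $\omega$-almost convex and $K=\overline\Omega$, where $\Omega$ is a bounded open set with Lipschitz boundary. We set $\theta=\omega$.
\item[(K3)] $K=\overline\Omega$, where $\Omega$ is a bounded open set with $C^{1,\omega}$ boundary. We set $\theta=\omega$.
\end{enumerate}

\begin{remark}\label{ex}
(a) Convex sets satisfy (K1) with $\omega(r)=\theta(r)=r$. So do sets of positive reach: if the reach is at least $\varrho$, points at distance $d<2\varrho$ are joined in $K$ by a curve of length at most $2\varrho\arcsin(d/2\varrho)$, see \cite{BLW}.

(b) A curve $\xi:[0,1]\to K$ from $y$ to $z$ satisfies $\ell^2\le|z-y|^2+\int_0^1|\dot\xi-(z-y)|^2$. So \eqref{ac} holds as soon as $|\dot\xi-(z-y)|\le C|z-y|\,\omega(|z-y|)$. If $K$ is locally the image of a convex set under a $C^{1,\omega}$ diffeomorphism, images of segments have this property. This covers manifolds with corners, and shows that (K3) implies (K2). Every bounded $C^1$ domain satisfies (K3) for some $\omega$.

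(c) Let $K=\{(x',x_n):x'\in D,\ \psi_-(x')\le x_n\le\psi_+(x')\}$, with $D$ compact and convex and $\psi_-\le\psi_+$ of class $C^{1,\omega}$. An example is the cusp $\{0\le x_1\le1,\ |x_2|\le x_1^{1+\alpha}\}$. Truncate the last coordinate of the segment $[y,z]$ between $\psi_-$ and $\psi_+$. If $x_n-\psi_+(x')$ is positive somewhere on the segment, it has an interior maximum, so its derivative along the segment is everywhere $O(|z-y|\omega(|z-y|))$. The same holds for $\psi_-$. By (b), $K$ is $\omega$-almost convex.
\end{remark}

If $K=\overline\Omega$ with $\partial\Omega$ Lipschitz, there are $\beta,\rho_1\in(0,1]$ and a Borel field of unit vectors $\zeta$ on $K$, taking finitely many values, such that
\begin{equation}\label{cone}
y+\delta w\in\Omega\quad\text{whenever } x,y\in K,\ |y-x|\le\rho_1,\ |w-\zeta(x)|\le\beta,\ 0<\delta\le\rho_1.
\end{equation}
In particular, any two nearby points $y,z$ are joined in $K$ by a curve of length at most $C|y-z|$.

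\subsection{Generalized gradients}
For $(t,x),(s,y)\in[0,T]\times K$ we always write $\rho=|s-t|+|y-x|$. The superdifferential $D^+u(t,x)$ of $u:[0,T]\times K\to\R$ is the set of $(q,p)\in\R\times\R^n$ such that
\[
u(s,y)-u(t,x)\le q(s-t)+\langle p,y-x\rangle+o(\rho)\qquad\text{as }(s,y)\to(t,x)\text{ in }[0,T]\times K.
\]
The subdifferential is $D^-u=-D^+(-u)$. The contingent cone $T_K(x)$ consists of the limits of sequences $v_k$ such that $x+r_kv_k\in K$ for some $r_k\downarrow0$.

\subsection{The variational problem}\label{ss:var}
Let $g\in C(K)$ with $|g|\le M$, and let $f\in C([0,T]\times K\times\R^n)$ satisfy:
\begin{enumerate}
\item[(f1)] $f$ is twice differentiable in $v$, and $\mu^{-1}I\le D^2_{vv}f\le\mu I$;
\item[(f2)] $|f(t,x,0)|+|D_vf(t,x,0)|\le M$ and $|f(t,x,0)-f(t,y,0)|\le M|x-y|$;
\item[(f3)] $|D_vf(t,x,v)-D_vf(s,y,v)|\le M(1+|v|)(|t-s|+|x-y|)$.
\end{enumerate}
Then $|f(t,x,v)-f(t,y,v)|\le C(1+|v|^2)|x-y|$, and
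\begin{equation}\label{conv}
\frac1{2\mu}|w-v|^2\le f(t,x,w)-f(t,x,v)-\langle D_vf(t,x,v),w-v\rangle\le\frac\mu2|w-v|^2.
\end{equation}
We set $\HH(t,x,p)=\sup_v\{-\langle p,v\rangle-f(t,x,v)\}$. The supremum is attained at $v$ if and only if $p=-D_vf(t,x,v)$, that is, $v=-D_p\HH(t,x,p)$.

Put $J_a^b[\gamma]=\int_a^bf(s,\gamma,\dg)\,ds$. Let $A(a,y;b,z)$ be the infimum of $J_a^b$ over the arcs from $y$ to $z$. An arc of finite action which attains it is a \emph{minimizer}. The value function is
\[
u(t,x)=\min\big\{J_t^T[\gamma]+g(\gamma(T)):\ \gamma\text{ arc on }[t,T],\ \gamma(t)=x\big\}.
\]
The minimum exists by the direct method, and arcs attaining it are \emph{optimal} for $(t,x)$. The dynamic programming principle reads
\begin{equation}\label{dpp}
u(a,y)\le A(a,y;b,z)+u(b,z),\qquad u(a,\gamma(a))=J_a^b[\gamma]+u(b,\gamma(b))\quad\text{for optimal }\gamma.
\end{equation}
The next lemma holds for every compact $K$. Its proof is the classical reparametrization argument (compare \cite{AAB}).

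\begin{lemma}\label{speed}
A minimizer on $[a,b]$ satisfies $\|\dg\|_\infty^2\le C(1+\fint_a^b|\dg|^2)$. An optimal arc for $(t,x)$ satisfies $\int_t^T|\dg|^2\le C$ and has speed at most $C(T-t)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $f_1(t,x,v)=f(t,x,v)-f(t,x,0)$. By (f3), $f_1$ is Lipschitz in $t$ with constant $C(1+|v|^2)$. By \eqref{conv}, the function $W=\langle D_vf_1,\dg\rangle-f_1$, evaluated along $\gamma$, lies between $|\dg|^2/2\mu$ and $\mu|\dg|^2/2$.

Given $S\subset[a,b]$ of positive measure, set $\chi=\mathbf 1_S/|S|-1/(b-a)$ and $\psi(\tau)=\tau+\delta\int_a^\tau\chi$. For small $\delta>0$, $\psi$ is a bijection of $[a,b]$ with $1/2\le\dot\psi\le2$ and $|\psi(\tau)-\tau|\le\delta$. The arc $\gamma_\delta=\gamma\circ\psi^{-1}$ has the same endpoints as $\gamma$, and $\int|\gamma_\delta-\gamma|\le2\delta\int|\dg|$. Using (f2) for $f(\cdot,\cdot,0)$ and a change of variables for $f_1$, we get
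\[
0\le J_a^b[\gamma_\delta]-J_a^b[\gamma]\le\int_a^b\big[f_1(\tau,\gamma,\dg/\dot\psi)\dot\psi-f_1(\tau,\gamma,\dg)\big]d\tau+C\delta\int_a^b(1+|\dg|^2).
\]
Divide by $\delta$ and let $\delta\to0$. Dominated convergence gives $\int W\chi\le C\int(1+|\dg|^2)$. Hence $\fint_S|\dg|^2\le C(1+\fint_a^b|\dg|^2)$ for all $S$, which is the first claim. The second follows by comparison with a constant arc, since $f\ge|v|^2/4\mu-C$.
\end{proof}

\section{Sensitivity relations on almost convex sets}
In this section $f$ and $g$ are as in Subsection \ref{ss:var}. Given $(t,x)$ and a vector $v$, we set
\begin{equation}\label{Lambda}
p=-D_vf(t,x,v),\qquad\Lambda(s,y)=\langle p,y-x\rangle-\int_t^s\big[f(\tau,x,v)+\langle p,v\rangle\big]d\tau.
\end{equation}
Note that $\Lambda(s,y)=\langle p,y-x\rangle+(s-t)\HH(t,x,p)+o(\rho)$.

\begin{theorem}\label{sens}
Assume (K1) or (K2). Let $\gamma$ be optimal for $(t_0,x_0)\in[0,T)\times K$. Then $\gamma\in C^1([t_0,T])$. Given $t\in[t_0,T)$, define $p$ and $\Lambda$ by \eqref{Lambda} with $x=\gamma(t)$ and $v=\dg(t)$. For every $\eps>0$ the following holds.
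\begin{enumerate}[(i)]
\item $(\HH(t,x,p),p)\in D^+u(t,x)$.
\item If $t_0+\eps\le t\le T-\eps$, then
\[
|u(s,y)-u(t,x)-\Lambda(s,y)|\le C_\eps\,\rho\,\theta^*(\rho)\qquad\forall(s,y)\in[0,T]\times K.
\]
\item Under (K1) or (K3), the inequality $u(s,y)-u(t,x)-\Lambda(s,y)\le C_\eps\rho\,\theta^*(\rho)$ holds for all $t\in[t_0,T-\eps]$.
\item If $\gamma_1,\gamma_2$ are optimal arcs starting at time $t_0$, and $t_0+\eps\le t\le T-\eps$, then
\[
|\dg_1(t)-\dg_2(t)|\le C_\eps\,\theta^*(|\gamma_1(t)-\gamma_2(t)|).
\]
\end{enumerate}
\end{theorem}

For $\omega(r)=r$ the next statement reduces to the semiconcavity estimate of \cite{CCC}, now without semiconcavity of $f$.

\begin{corollary}\label{semi}
Assume (K1) or (K3), and let $f(\cdot,x,0)$ be Lipschitz, uniformly in $x$. If $X$, $Y$ and $Z=\lambda X+(1-\lambda)Y$ belong to $[0,T-\eps]\times K$, with $\lambda\in[0,1]$, then
\[
\lambda u(X)+(1-\lambda)u(Y)-u(Z)\le C_\eps\lambda(1-\lambda)|X-Y|\,\theta^*(|X-Y|).
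\]
\end{corollary}
\begin{proof}
Now $\Lambda$ is affine up to $O(\rho^2)$. Apply (iii) at the initial point of an optimal arc for $Z$, once with $(s,y)=X$ and once with $(s,y)=Y$. In the convex combination of the two inequalities the affine terms cancel.
\end{proof}

\subsection{Proof of Theorem \ref{sens}}
We proceed through four lemmas. The first two do not use almost convexity.

\begin{lemma}\label{comp}
Let $\gamma,\xi$ be arcs on $[a,b]$ of speed at most $R$ which agree at $a$ or at $b$. If $|v|\le R$ and $r=b-a$, then
\[
J_a^b[\xi]-J_a^b[\gamma]\le\Big[\langle D_vf(s,\gamma(s),v),\xi(s)-\gamma(s)\rangle\Big]_{s=a}^{s=b}+\mu\int_a^b|\dot\xi-v|^2-\frac1{4\mu}\int_a^b|\dg-v|^2+C_Rr^3.
\]
\end{lemma}
\begin{proof}
By the Lipschitz continuity of $f$ in $x$ and by \eqref{conv},
\[
f(s,\xi,\dot\xi)-f(s,\gamma,\dg)\le C|\xi-\gamma|+\langle D_vf(s,\gamma,v),\dot\xi-\dg\rangle+\frac\mu2|\dot\xi-v|^2-\frac1{2\mu}|\dg-v|^2.
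\]
The map $s\mapsto D_vf(s,\gamma(s),v)$ is Lipschitz by (f3). After an integration by parts, the first two terms on the right contribute the bracket plus at most $Cr\|\xi-\gamma\|_\infty$. Since the arcs share an endpoint,
\[
r\|\xi-\gamma\|_\infty\le r^{3/2}\big(\|\dot\xi-v\|_{L^2}+\|\dg-v\|_{L^2}\big),
\]
and Young's inequality gives the result.
\end{proof}

For a minimizer $\gamma$ of speed at most $R$, put $p(s)=-D_vf(s,\gamma(s),\dg(s))$. Write $\Delta p=p(t)-p(s)$ and $\Delta v=\dg(t)-\dg(s)$. By (f1) and (f3),
\begin{equation}\label{pv}
|\Delta p|\le\mu|\Delta v|+C_R|t-s|,\qquad\mu^{-1}|\Delta v|^2\le-\langle\Delta p,\Delta v\rangle+C_R|t-s||\Delta v|.
\end{equation}
In particular $|\Delta v|\le\mu|\Delta p|+C_R|t-s|$. We call a vector $w$ with $|w|\le2$ \emph{admissible} on an open interval $I$ if $\gamma+\delta\chi w$ takes values in $K$ for every $0\le\chi\in C_c^\infty(I)$ and all small $\delta>0$.

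\begin{lemma}\label{mono}
Let $\gamma$ be a minimizer on $[a,b]$ of speed at most $R$. If $w$ is admissible on $I$, then $s\mapsto\langle p(s),w\rangle+C_Rs$ agrees a.e.\ on $I$ with a nondecreasing function. If $K$ satisfies \eqref{cone}, then $p$ and $\dg$ have representatives of bounded variation on $[a,b]$.
\end{lemma}
\begin{proof}
We have
\[
0\le J_a^b[\gamma+\delta\chi w]-J_a^b[\gamma]\le-\delta\int\langle p,w\rangle\dot\chi+C\delta\int\chi+O(\delta^2).
\]
So the distributional derivative of $\langle p,w\rangle$ is at least $-C$ on $I$. Suppose that \eqref{cone} holds, that $R|I|\le\rho_1$, and that $x\in\gamma(I)$. Let $\zeta_1,\dots,\zeta_{n-1}$ be an orthonormal basis of $\zeta(x)^\perp$. The vectors
\begin{equation}\label{basis}
\zeta(x),\quad\zeta(x)+\beta\zeta_1,\quad\dots,\quad\zeta(x)+\beta\zeta_{n-1}
\end{equation}
are admissible on $I$ and form a basis of $\R^n$. Since $p$ is bounded, it has bounded variation on $I$. By \eqref{pv}, so does $\dg$.
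\end{proof}

\begin{lemma}\label{reg}
Assume (K1) or (K2), and let $\gamma$ be a minimizer on $[a,b]$ of speed at most $R$. Then $\gamma\in C^1([a,b])$, and
\begin{equation}\label{dgmod}
|\dg(t)-\dg(s)|\le C_R\,\theta(t-s)
\end{equation}
whenever $s<t$ and $[2s-t,2t-s]\subset[a,b]$. Under (K1) or (K3), \eqref{dgmod} holds for all $a\le s<t\le b$.
\end{lemma}
\begin{proof}
As $|\dg|\le R$, it suffices to consider intervals shorter than a constant depending on $R$.

\smallskip\noindent\underline{Step 1.} Let $I\subset[a,b]$ be an interval of length $r$, and $v_I=\fint_I\dg$. Apply Lemma \ref{comp} on $I$, with $v=v_I$ and with $\xi$ a chord having the same endpoints as $\gamma|_I$. The left-hand side is nonnegative and the bracket vanishes. By \eqref{chord} and $r\le C\omega(r)$,
\begin{equation}\label{osc}
\fint_I|\dg-v_I|^2\le C\omega(r)^2.
\end{equation}

\noindent\underline{Step 2.} Assume (K1). We use Campanato's dyadic argument. If $I'$ is one half of $I$, then $|v_{I'}-v_I|\le C\omega(r)$ by \eqref{osc}. Repeated bisection around a Lebesgue point $\tau\in I$ of $\dg$ gives
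\[
|\dg(\tau)-v_I|\le C\sum_{k\ge0}\omega(2^{-k}r)\le C\theta(r).
\]
This proves all the claims in this case.

\smallskip\noindent\underline{Step 3.} Assume (K2). Let $r=t-s$ and $I=(s-r,t+r)\subset[a,b]$. By \eqref{osc} and \eqref{pv},
\[
\fint_I\fint_I|p(\tau)-p(\sigma)|\,d\tau\,d\sigma\le C\omega(r).
\]
Let $w$ be one of the vectors \eqref{basis}, and let $k(\tau)=\langle p(\tau),w\rangle+C\tau$ be the nondecreasing function of Lemma \ref{mono}. Then
\[
0\le k(t+)-k(s-)\le\fint_t^{t+r}k-\fint_{s-r}^sk\le C\omega(r).
\]
Shrinking $[s,t]$ to a point, we see that $p$ has no jumps in $(a,b)$. It has limits at $a$ and $b$ by Lemma \ref{mono}. So $p$ is continuous on $[a,b]$, and $|p(t)-p(s)|\le C\omega(r)$. By \eqref{pv}, the same is true of $\dg$.

\smallskip\noindent\underline{Step 4.} Assume (K3). We know that $\gamma\in C^1([a,b])$, so we may take $a<s<t<b$. On an open interval where $\gamma$ stays in $\Omega$, every direction is admissible. There $p$ and $\dg$ are Lipschitz with constant $C$. After cutting $[s,t]$ at the first and last contact times, we may thus suppose that $\gamma(s),\gamma(t)\in\partial\Omega$.

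Let $\nu$ be the outward unit normal, $\nu_0=\nu(\gamma(s))$ and $r=t-s$. We have $|\nu-\nu_0|\le C_1\omega(r)$ on $\gamma([s,t])\cap\partial\Omega$. Since $s$ and $t$ are interior times, $\dg(s)$ and $\dg(t)$ are tangent to $\partial\Omega$. Hence $|\langle\Delta v,\nu_0\rangle|\le C\omega(r)$.

For a unit vector $w'\perp\nu_0$ and small $r$, the vector $w=w'-4C_1\omega(r)\nu_0$ satisfies $\langle w,\nu\rangle<0$ on the compact set $\gamma([s,t])\cap\partial\Omega$. So $w$ is admissible on $(s,t)$, and $\langle\Delta p,w\rangle\ge-Cr$. As $w'$ is arbitrary and $p$ is bounded, the component of $\Delta p$ orthogonal to $\nu_0$ has norm at most $C\omega(r)$. Splitting $\langle\Delta p,\Delta v\rangle$ accordingly in \eqref{pv}, we find
\[
|\Delta v|^2\le C\omega(r)\big(|\Delta v|+|\Delta p|\big)\le C\omega(r)\big(|\Delta v|+r\big).
\]
Therefore $|\Delta v|\le C\omega(r)$.
\end{proof}

We next estimate the cost of moving one endpoint of an arc in space and time.

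\begin{lemma}\label{move}
Let $K$ be $\omega$-almost convex. For each $R$ there is $r_R>0$ with the following property. Let $\gamma$ be an arc of speed at most $R$, let $x=\gamma(t)$ and $|v|\le R$, and let $p,\Lambda$ be given by \eqref{Lambda}. Let $(s,y)\in[0,T]\times K$ and $0<2\rho\le r\le r_R$, and set
\[
\EE_\pm=\frac{\rho^2}r+r\,\omega(r)^2+r\Big|\frac{\gamma(t\pm r)-x}{\pm r}-v\Big|^2.
\]
If $\gamma$ is defined on $[t,t+r]$, respectively on $[t-r,t]$, then
\begin{align}
A(s,y;t+r,\gamma(t+r))-J_t^{t+r}[\gamma]&\le\Lambda(s,y)+C_R\EE_+,\label{fw}\\
A(t-r,\gamma(t-r);s,y)-J_{t-r}^t[\gamma]&\le-\Lambda(s,y)+C_R\EE_-.\label{bw}
\end{align}
\end{lemma}
\begin{proof}
Let $b=t+r$, and let $\xi$ be a chord from $(s,y)$ to $(b,\gamma(b))$. Since $r/2\le b-s\le3r/2$, its speed is bounded, and its mean velocity differs from $(\gamma(b)-x)/r$ by at most $C\rho/r$. So \eqref{chord} gives $\int_s^b|\dot\xi-v|^2\le C\EE_+$. Also $\rho^2+r^3\le C\EE_+$.

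Suppose that $s\le t$. For $\tau\in[s,t]$ we have $|\xi(\tau)-x|+|D_vf(\tau,x,v)+p|\le C\rho$. By \eqref{conv},
\[
J_s^t[\xi]\le\int_s^t\big[f(\tau,x,v)-\langle p,\dot\xi-v\rangle\big]d\tau+C\EE_+=\Lambda(s,y)-\langle p,\xi(t)-x\rangle+C\EE_+.
\]
Lemma \ref{comp} gives $J_t^b[\xi]-J_t^b[\gamma]\le\langle p,\xi(t)-x\rangle+C\EE_+$. The sum of the two inequalities yields \eqref{fw}.

Suppose that $s>t$. The lower bound in \eqref{conv} gives
\[
-J_t^s[\gamma]\le-\int_t^s\big[f(\tau,x,v)-\langle p,\dg-v\rangle\big]d\tau+C\rho^2=\Lambda(s,y)-\langle p,y-\gamma(s)\rangle+C\rho^2.
\]
Since $|y-\gamma(s)|+|D_vf(s,\gamma(s),v)+p|\le C\rho$, Lemma \ref{comp} gives $J_s^b[\xi]-J_s^b[\gamma]\le\langle p,y-\gamma(s)\rangle+C\EE_+$. Again \eqref{fw} follows.

Finally, \eqref{bw} is \eqref{fw} for the arc $\gamma(T-\cdot)$, the vector $-v$, and the Lagrangian $(\tau,x,w)\mapsto f(T-\tau,x,-w)$.
\end{proof}

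\begin{remark}\label{rem:N}
If $v$ is the relevant one-sided derivative of $\gamma$ at $t$, and $r=N\rho$ with $N\ge2$ fixed, then $\EE_\pm=\rho/N+o(\rho)$ as $\rho\to0$.
\end{remark}

\begin{remark}\label{rem:cont}
Take $\gamma$ optimal for $(t,x)$, $v=0$ and $r=2\rho$ in \eqref{fw}. By \eqref{dpp} and Lemma \ref{speed}, $u$ is Lipschitz on each set $[0,T-\eps]\times K$. Moreover,
\[
g(\gamma(T))-C(T-t)\le u(t,x)\le g(x)+C(T-t),\qquad|\gamma(T)-x|\le C\sqrt{T-t}.
\]
So $u$ is continuous on $[0,T]\times K$. This argument needs \eqref{ac} only with $\omega$ replaced by $1$. It therefore applies to every Lipschitz domain as well.
\end{remark}

\begin{proof}[Proof of Theorem \ref{sens}]
By Lemmas \ref{speed} and \ref{reg}, $\gamma$ is $C^1$. In (ii)--(iv) all speeds are bounded in terms of $\eps$. By \eqref{dpp}, the left-hand side of \eqref{fw} is at least $u(s,y)-u(t,x)$, and that of \eqref{bw} is at least $u(t,x)-u(s,y)$. Letting $N\to\infty$ in Remark \ref{rem:N}, we obtain (i).

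In (ii) and (iii) we may assume $\rho>0$ small, because $u$ and $\Lambda$ are bounded. Choose $r$ with $r\theta(r)=\rho$. Then $2\rho\le r\le\eps/2$, and Lemma \ref{reg} gives
\[
\EE_\pm\le C\big(\rho^2/r+r\theta(r)^2\big)=2C\rho\,\theta^*(\rho).
\]
This holds for both signs in case (ii), and for the plus sign in case (iii). Both claims follow.

For (iv), set $v_i=\dg_i(t)$, $v=(v_1+v_2)/2$, $d=|v_1-v_2|$ and $h=|\gamma_1(t)-\gamma_2(t)|$. We may assume $h$ small. Let $r>0$ be small, with $h\le r\le\eps/2$, and put $a=t-r$, $b=t+r$. Let $\xi_1$ be a chord from $(a,\gamma_1(a))$ to $(b,\gamma_2(b))$, and $\xi_2$ a chord from $(a,\gamma_2(a))$ to $(b,\gamma_1(b))$. By \eqref{dpp},
\begin{equation}\label{swap}
J_a^b[\gamma_1]+J_a^b[\gamma_2]\le J_a^b[\xi_1]+J_a^b[\xi_2].
\end{equation}
By Lemma \ref{reg}, $|\dg_i-v_i|\le C\theta(r)$ on $[a,b]$. So the mean velocity of each $\xi_i$ is $v+O(h/r+\theta(r))$, and
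\[
\int_a^b|\dot\xi_i-v|^2\le C\Big(\frac{h^2}r+r\theta(r)^2\Big),\qquad\int_a^b|\dg_i-v|^2\ge\frac{rd^2}4-Cr\theta(r)^2.
\]
Apply Lemma \ref{comp} to the two pairs $(\gamma_i,\xi_i)$. The brackets add up to
\[
\langle D_vf(b,\gamma_1(b),v)-D_vf(b,\gamma_2(b),v),\gamma_2(b)-\gamma_1(b)\rangle\le C\big(h+rd+r\theta(r)\big)^2.
\]
Hence \eqref{swap} gives
\[
\frac{rd^2}{8\mu}\le Cr^2d^2+C\Big(\frac{h^2}r+r\theta(r)^2\Big).
\]
For small $r$ the first term on the right is absorbed, and $d\le C(h/r+\theta(r))$. If $h>0$, choose $r$ with $r\theta(r)=h$. If $h=0$, let $r\to0$.
\end{proof}

\section{The Mean Field Game system on almost convex sets}
We first construct mild solutions and characterize $u$ by the Hamilton--Jacobi equation. We then prove the main theorem and its converse.

\subsection{Assumptions}\label{ss:ass}
Throughout this section $m_0\in\PP(K)$, and the following conditions hold.
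\begin{enumerate}
\item[(L)] $L:K\times\R^n\to\R$, regarded as independent of $t$, satisfies (f1)--(f3).
\item[(D)] $F$ and $G$ are continuous on $K\times\PP(K)$, and $|F(x,m)-F(y,m)|\le M|x-y|$.
\end{enumerate}
These conditions follow from those of \cite[Subsection 4.1]{CCC}. We set $H(x,p)=\sup_v\{-\langle p,v\rangle-L(x,v)\}$. For $m\in C([0,T];\PP(K))$, the data
\[
f(t,x,v)=L(x,v)+F(x,m(t)),\qquad g(x)=G(x,m(T))
\]
satisfy the assumptions of Subsection \ref{ss:var}, with constants independent of $m$. Here $\HH(t,x,p)=H(x,p)-F(x,m(t))$. We denote the value function by $u^m$ and the total cost by $J^m[\gamma]=J_0^T[\gamma]+g(\gamma(T))$.

\subsection{Equilibria and mild solutions}
Let $\Gamma=C([0,T];K)$ and $e_t(\gamma)=\gamma(t)$. Let $\Gamma^m$ be the set of arcs on $[0,T]$ with $J^m[\gamma]=u^m(0,\gamma(0))$. The following notions are from \cite{CC}.

\begin{definition}
For $\eta\in\PP(\Gamma)$ set $m^\eta(t)=e_t\sharp\eta$. We call $\eta$ an \emph{equilibrium} if $m^\eta(0)=m_0$ and $\supp\eta\subset\Gamma^{m^\eta}$. In that case $(u^{m^\eta},m^\eta)$ is a \emph{mild solution}.
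\end{definition}

By Lemma \ref{speed}, there is $R_0$ such that every $\Gamma^m$ lies in the compact set $\Gamma_0$ of arcs on $[0,T]$ of speed at most $R_0$. Existence follows from the fixed point scheme of \cite{CC}; see \cite{GMS} for a closely related result.

\begin{proposition}\label{exist}
Let $K$ be $\omega$-almost convex, or the closure of a bounded open set with Lipschitz boundary. Then each $\Gamma^m$ is compact, and a mild solution exists.
\end{proposition}
\begin{proof}
The set $\Gamma^m$ is closed because $J^m$ is lower semicontinuous on $\Gamma_0$ and $u^m$ is continuous (Remark \ref{rem:cont}). On the compact convex set $X=\{\eta\in\PP(\Gamma_0):e_0\sharp\eta=m_0\}$ define
\[
\mathcal B(\eta)=\{\eta'\in X:\supp\eta'\subset\Gamma^{m^\eta}\}=\Big\{\eta'\in X:\int J^{m^\eta}d\eta'\le\int u^{m^\eta}(0,\cdot)\,dm_0\Big\}.
\]
This set is convex. It is nonempty because $e_0$ maps the compact set $\Gamma^{m^\eta}$ onto $K$. If $\eta_k\to\eta$, then $J^{m^{\eta_k}}\to J^{m^\eta}$ and $u^{m^{\eta_k}}\to u^{m^\eta}$ uniformly, by (D). So $\mathcal B$ has closed graph, and the Kakutani--Fan--Glicksberg theorem gives a fixed point.
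\end{proof}

\subsection{The Hamilton--Jacobi equation}
Since $K$ may have empty interior, we test subsolutions along tangent directions, in the spirit of Ishii and Koike \cite{IK}. Fix $m\in C([0,T];\PP(K))$.

\begin{definition}\label{visc}
A function $u\in C([0,T]\times K)$ is a \emph{constrained viscosity solution} for $m$ if $u(T,\cdot)=G(\cdot,m(T))$ and, at every $(t,x)\in(0,T)\times K$,
\begin{align}
-q-\langle p,v\rangle-L(x,v)&\le F(x,m(t))&&\forall(q,p)\in D^+u(t,x),\ \forall v\in T_K(x),\label{sub}\\
-q+H(x,p)&\ge F(x,m(t))&&\forall(q,p)\in D^-u(t,x).\label{super}
\end{align}
\end{definition}

\begin{proposition}\label{hj}
Under (K1) or (K2), $u^m$ is the only constrained viscosity solution for $m$.
\end{proposition}
\begin{proof}
\underline{Step 1.} We check that $u^m$ is a solution. Let $x+r_kv_k\in K$ with $v_k\to v$ and $r_k\downarrow0$. By \eqref{chord}, a chord from $(t,x)$ to $(t+r_k,x+r_kv_k)$ has action $r_kf(t,x,v)+o(r_k)$. The inequality in \eqref{dpp} then gives \eqref{sub}. Next let $(q,p)\in D^-u^m(t,x)$, and let $v$ be the initial velocity of an optimal arc for $(t,x)$. The equality in \eqref{dpp} gives $q+\langle p,v\rangle\le-f(t,x,v)$, and \eqref{super} follows.

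\smallskip\noindent\underline{Step 2.} Let $u$ be any solution and $\delta>0$. The function $u-u^m-\delta/t$ attains its maximum over $(0,T]\times K$ at some $(t,x)$. Suppose that $t<T$. Let $v\in T_K(x)$ be the initial velocity of an optimal arc for $(t,x)$, and put $p=-D_vf(t,x,v)$. By Theorem \ref{sens}(i),
\[
(\HH(t,x,p)-\delta/t^2,\,p)\in D^+u(t,x).
\]
Then \eqref{sub} gives $\delta/t^2\le0$, which is false. So $t=T$. Letting $\delta\to0$, we get $u\le u^m$.

\smallskip\noindent\underline{Step 3.} Fix $(t_0,x_0)\in[0,T)\times K$ and $\delta>0$. We minimize
\[
\Psi(t,\gamma)=J_{t_0}^t[\gamma]+u(t,\gamma(t))+\frac\delta{t-t_0}
\]
over $t\in(t_0,T]$ and arcs $\gamma$ on $[t_0,t]$ starting at $x_0$. Along a minimizing sequence, $t$ stays away from $t_0$. Extending the arcs by constants and using the direct method, we find a minimum point $(t,\gamma)$. The arc $\gamma$ is a minimizer, so it is $C^1$ by Lemmas \ref{speed} and \ref{reg}.

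Suppose that $t<T$, and take $x=\gamma(t)$, $v=\dg(t)$ in \eqref{Lambda}. By minimality and \eqref{bw},
\[
u(s,y)-u(t,x)\ge\Lambda(s,y)-C\EE_-+\frac\delta{t-t_0}-\frac\delta{s-t_0}.
\]
By Remark \ref{rem:N}, $(\HH(t,x,p)+\delta(t-t_0)^{-2},p)\in D^-u(t,x)$, which contradicts \eqref{super}. So $t=T$, and $\min\Psi\ge u^m(t_0,x_0)$. Testing $\Psi$ with constant arcs, we obtain
\[
u^m(t_0,x_0)\le u(s,x_0)+C(s-t_0)+\frac\delta{s-t_0}\qquad\forall s\in(t_0,T].
\]
Letting $\delta\to0$ and then $s\to t_0$, we conclude that $u^m\le u$.
\end{proof}

\begin{remark}
Under (K2), Definition \ref{visc} is equivalent to Soner's definition \cite{So}, used in \cite{CCC}, which requires \eqref{sub} only for $x\in\Omega$. Indeed, for fixed $v$ the interior condition is a linear viscosity inequality, which can be integrated along segments (see \cite[Section II.5]{BCD}). By approximation, $u(a,\xi(a))\le J_a^b[\xi]+u(b,\xi(b))$ for Lipschitz arcs $\xi$ in $\Omega$. Translating by $\delta\zeta(x)$ and letting $\delta\to0$ extends this to Lipschitz arcs in $K$ near $x$. Step 1 above then gives \eqref{sub} on $\partial\Omega$.
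\end{remark}

\subsection{The continuity equation}
We say that $m$ solves \eqref{ce} with the field $V$ if
\[
\int_0^T\!\!\int_K\big[\partial_t\phi+\langle D\phi,V\rangle\big]\,m(t,dx)\,dt=0\qquad\forall\phi\in C_c^1((0,T)\times\R^n).
\]
We set $Q_m=\{(t,x)\in(0,T)\times K:x\in\supp m(t)\}$, boundary points included. We can now state our main result.

\begin{theorem}\label{main}
Assume (L), (D), and either (K1) or (K2). Let $(u,m)$ be a mild solution, given by an equilibrium $\eta$.
\begin{enumerate}[(a)]
\item For each $(t,x)\in Q_m$, the function $(q,p)\mapsto-q+H(x,p)$ has exactly one minimum point on $D^+u(t,x)$. Denoting it by $(\partial_tu(t,x),Du(t,x))$, we have
\[
-\partial_tu(t,x)+H(x,Du(t,x))=F(x,m(t)).
\]
\item At each $(t,x)\in Q_m$, $u$ is differentiable relative to $[0,T]\times K$, and this pair is a differential. More precisely, if $t\in[\eps,T-\eps]$ and $p=Du(t,x)$, then for all $(s,y)\in[0,T]\times K$
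\[
\Big|u(s,y)-u(t,x)-\langle p,y-x\rangle-\int_t^s\big[H(x,p)-F(x,m(\tau))\big]d\tau\Big|\le C_\eps\,\rho\,\theta^*(\rho).
\]
\item There is a bounded field $V:(0,T)\times K\to\R^n$ such that $V(t,x)=-D_pH(x,Du(t,x))$ and $\pm V(t,x)\in T_K(x)$ on $Q_m$, and such that, for every $\eps>0$,
\begin{equation}\label{Vmod}
|V(t,x)-V(s,y)|\le C_\eps\,\theta^*(|t-s|+|x-y|)\qquad\forall s,t\in[\eps,T-\eps],\ \forall x,y\in K.
\end{equation}
\item Every $\gamma\in\supp\eta$ satisfies $\dg(t)=V(t,\gamma(t))$ for all $t\in(0,T)$, and $m$ solves \eqref{ce} with the field $V$.
\end{enumerate}
The constants do not depend on $m_0$ or on $\eta$.
\end{theorem}
\begin{proof}
Since $\supp\eta$ is compact, $\supp m(t)=e_t(\supp\eta)$. Given $(t,x)\in Q_m$, choose $\gamma\in\supp\eta$ with $\gamma(t)=x$. Set
\[
v=\dg(t),\qquad p=-D_vL(x,v),\qquad q=H(x,p)-F(x,m(t)).
\]
Then $(q,p)\in D^+u(t,x)$ by Theorem \ref{sens}(i). Let $(q',p')$ be any element of $D^+u(t,x)$. Evaluating its defining inequality along $\gamma$, on both sides of $t$, and using \eqref{dpp}, we get
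\[
q'+\langle p',v\rangle=-L(x,v)-F(x,m(t)).
\]
Hence
\[
-q'+H(x,p')-F(x,m(t))=H(x,p')+\langle p',v\rangle+L(x,v)\ge0.
\]
Equality holds only if $p'=p$, and then $q'=q$. This proves (a), and (b) is Theorem \ref{sens}(ii).

Define $V=-D_pH(x,Du)$ on $Q_m$. We have just seen that $V(t,\gamma(t))=\dg(t)$ for every $\gamma\in\supp\eta$. In particular $|V|\le R_0$ and $\pm V\in T_K(x)$. Let $x=\gamma_1(t)$ and $y=\gamma_2(s)$, with $\gamma_i\in\supp\eta$ and $s,t\in[\eps,T-\eps]$. For small $\rho$, Theorem \ref{sens}(iv) and Lemma \ref{reg} give
\[
|\dg_1(t)-\dg_2(s)|\le C\theta^*\big(|x-y|+R_0|t-s|\big)+C\theta(|t-s|)\le C\theta^*(\rho).
\]
As $V$ is bounded, \eqref{Vmod} holds on $Q_m$.

Since $\theta^*$ is increasing and subadditive, McShane's formula extends each component of $V$ from $Q_m\cap([\eps,T-\eps]\times K)$ to $[\eps,T-\eps]\times K$ with the same modulus. We truncate these extensions at $\pm R_0$ and glue them with a locally finite smooth partition of unity in $t\in(0,T)$. This proves (c).

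Finally, for $\phi\in C^1_c((0,T)\times\R^n)$ and $\gamma\in\supp\eta$,
\[
0=\int_0^T\frac d{dt}\phi(t,\gamma(t))\,dt=\int_0^T\big[\partial_t\phi+\langle D\phi,V\rangle\big](t,\gamma(t))\,dt.
\]
Integration with respect to $\eta$ gives (d).
\end{proof}

\begin{remark}
Let $\partial\Omega$ be of class $C^1$, and let $(t,x)\in Q_m$ with $x\in\partial\Omega$. By (b),
\[
D^+u(t,x)=\{(\partial_tu(t,x),\,Du(t,x)-\lambda\nu(x)):\lambda\ge0\}.
\]
Thus $Du$ is the endpoint of this half-line, denoted by $D^\tau_xu+\lambda_+\nu$ in \cite{CCC}. For $C^2$ domains our field therefore agrees on $Q_m$ with the one in \cite{CCC}.
\end{remark}

The next theorem shows that an almost everywhere form of these properties already characterizes mild solutions.

\begin{theorem}\label{converse}
Assume (L), (D), and either (K1) or (K2). Let $m\in C([0,T];\PP(K))$ with $m(0)=m_0$. Then $(u,m)$ is a mild solution if and only if:
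\begin{enumerate}[(i)]
\item $u$ is a constrained viscosity solution for $m$;
\item $m$ solves \eqref{ce} with a Borel field $V\in L^2(m(t,dx)dt)$;
\item for $m(t,dx)dt$-a.e.\ $(t,x)$ there is $(q,p)\in D^+u(t,x)$ such that $-q+H(x,p)=F(x,m(t))$ and $V(t,x)=-D_pH(x,p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from Proposition \ref{hj} and Theorem \ref{main}. Conversely, (i) gives $u=u^m$. By (ii) and the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a probability measure $\eta$, concentrated on absolutely continuous solutions of $\dg=V(t,\gamma)$, with $e_t\sharp\eta=m(t)$ for all $t$. Almost every curve lies in $K$ at all rational times, hence at all times.

For $\eta$-a.e.\ $\gamma$, property (iii) holds at $(t,\gamma(t))$ for a.e.\ $t$. By Remark \ref{rem:cont}, $t\mapsto u(t,\gamma(t))$ is locally absolutely continuous on $[0,T)$. Take such a time $t$ at which both this function and $\gamma$ are differentiable, with $\dg=V$. The superdifferential inequality, used on both sides of $t$, gives
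\[
\frac d{dt}u(t,\gamma(t))=q+\langle p,\dg(t)\rangle=-L(\gamma(t),\dg(t))-F(\gamma(t),m(t)).
\]
Integrating and using the continuity of $u$ at $T$, we find $\gamma\in\Gamma^m$. Since $\Gamma^m$ is closed, $\eta$ is an equilibrium.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{converse}, suppose that for all $m_1\ne m_2$ in $\PP(K)$
\[
\int_K\big(F(\cdot,m_1)-F(\cdot,m_2)\big)\,d(m_1-m_2)>0,\qquad\int_K\big(G(\cdot,m_1)-G(\cdot,m_2)\big)\,d(m_1-m_2)\ge0.
\]
Then exactly one pair $(u,m)$ with $m(0)=m_0$ satisfies (i)--(iii).
\end{corollary}
\begin{proof}
Existence follows from Proposition \ref{exist}. Two solutions come from equilibria $\eta_1,\eta_2$, with flows $m_1,m_2$, and we argue as in \cite{CC}. Optimality gives $\int J^{m_1}d(\eta_1-\eta_2)\le0$ and $\int J^{m_2}d(\eta_2-\eta_1)\le0$. In the sum the terms containing $L$ cancel, and monotonicity forces $m_1(t)=m_2(t)$ for a.e.\ $t$. By continuity $m_1=m_2$, so the value functions agree too.
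\end{proof}

Without almost convexity $V$ may be discontinuous (Proposition \ref{fail}). In a Lipschitz domain, however, it can still be recovered from $u$ by differentiating in inward directions.

\begin{proposition}\label{lip}
Assume (L) and (D), and let $K$ be the closure of a bounded open set with Lipschitz boundary. Let $(u,m)$ be a mild solution. For $m(t,dx)dt$-a.e.\ $(t,x)$ there is a unique vector $p(t,x)$ such that
\[
\lim_{\delta\downarrow0}\frac{u(t,x+\delta w)-u(t,x)}\delta=\langle p(t,x),w\rangle\qquad\text{whenever }|w-\zeta(x)|\le\beta.
\]
The field $V=-D_pH(x,p(t,x))$ is essentially bounded, and $m$ solves \eqref{ce} with this field.
\end{proposition}
\begin{proof}
Let $\eta$ be the equilibrium and $\gamma\in\supp\eta$. By Lemma \ref{mono}, $\dg$ is continuous at all but countably many $t\in(0,T)$. Fix such a $t$, and set $x=\gamma(t)$, $v=\dg(t)$ and $p=-D_vL(x,v)$. Let $r=N\delta$ with $N\ge1$. For small $\delta$, the curve
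\[
\xi(s)=\gamma(s)+\delta(1-|s-t|/r)w,\qquad|s-t|\le r,
\]
lies in $K$ by \eqref{cone}. It satisfies $\int|\dot\xi-v|^2\le C\delta/N+o(\delta)$. By \eqref{dpp} and Lemma \ref{comp},
\begin{align*}
u(t,x+\delta w)-u(t,x)&\le J_t^{t+r}[\xi]-J_t^{t+r}[\gamma]\le\delta\langle p,w\rangle+C\delta/N+o(\delta),\\
u(t,x)-u(t,x+\delta w)&\le J_{t-r}^t[\xi]-J_{t-r}^t[\gamma]\le-\delta\langle p,w\rangle+C\delta/N+o(\delta).
\end{align*}
As $N$ is arbitrary, the limit exists and equals $\langle p,w\rangle$. The limits along the basis \eqref{basis} determine $p$ as a Borel function of $(t,x)$. Thus $\dg(t)=V(t,\gamma(t))$ for a.e.\ $t$, and we conclude as in Theorem \ref{main}(d).
\end{proof}

\section{Appendix: optimality of the results}
In all the examples $n=2$, $L(x,v)=|v|^2/2$ and $F=0$.

\subsection{The modulus of continuity}
We use shortest paths around a convex obstacle, as was done for a disc in \cite{ABC}.

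\begin{proposition}\label{sharp}
For every modulus $\omega$ there are a set $K$ satisfying (K3), a horizon $T>1$ and a quadratic polynomial $G=G(x)$ with the following property. If $m_0$ is the uniform distribution on $K$ and $(u,m)$ is a mild solution, then for some $c>0$ and all small $h\ge0$ the point $y=(0,h)$ belongs to $\supp m(1)$, and
\[
|V(1,y)-V(1,0)|\ge c\,\omega^*(h),\qquad u(1,y)-u(1,0)-\langle Du(1,0),y\rangle\ge c\,h\,\omega^*(h).
\]
If $\omega(r)=r$, the boundary of $K$ can be taken of class $C^\infty$.
\end{proposition}
\begin{proof}
Let $\Phi(\sigma)=\int_0^{|\sigma|}\omega$ and $\Sigma=\{x_2\ge-\Phi(x_1)\}$. The function $\Phi$ is strictly convex and of class $C^{1,\omega}$. The point $z=(2,-\Phi(1)-\omega(1))$ lies in the interior of $\Sigma$, on the tangent to $\partial\Sigma$ at $(1,-\Phi(1))$. For $r\in[0,1]$, the tangent at $(r,-\Phi(r))$ meets the vertical axis at $y_r=(0,h_r)$, where
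\[
h_r=r\omega(r)-\Phi(r)\le r\omega(r).
\]
The function $r\mapsto h_r$ is continuous and strictly increasing, and $h_0=0$.

Consider the path which follows this tangent from $y_r$ to $(r,-\Phi(r))$, then $\partial\Sigma$ up to $(1,-\Phi(1))$, and then the segment to $z$. Let $\ell_r\ge2$ be its length. Prolong it backwards along the first tangent by the length $\ell_r$, and parametrize the result with constant speed as $c_r:[0,2]\to\Sigma$. Then $c_r(1)=y_r$.

The curve $c_r$ is the unique shortest path in $\Sigma$ between its endpoints. Indeed, it is a concave graph, and a competitor meets each line $\{x_1=\sigma\}$, $r\le\sigma\le1$, on or above it. So the convex hull of the competitor contains $c_r$. The claim follows from the strict monotonicity of the perimeter of planar convex sets.

Let $K\subset\Sigma$ satisfy (K3) and coincide with $\Sigma$ in a large ball containing all the paths $c_r$. Let $B\subset K$ be a closed ball centered at $z$. For small $\delta>0$ set
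\[
T=2-\delta,\qquad G(x)=|x-z|^2/2\delta.
\]
The cost of $c_r|_{[0,T]}$ is $\ell_r^2$. Hence an optimal arc $\gamma$ for $(0,c_r(0))$ satisfies $|\gamma(T)-z|\le\sqrt{2\delta}\,\ell_r$. So $\gamma(T)\in B$ if $\delta$ is small, uniformly in $r$. Extend $\gamma$ affinely to $[T,2]$, with $\gamma(2)=z$. Its cost then equals $\frac12\int_0^2|\dg|^2$ and is at most $\ell_r^2$. This forces $\gamma=c_r$.

Let $\eta$ be the equilibrium. Since $e_0(\supp\eta)=K$, each $c_r|_{[0,T]}$ belongs to $\supp\eta$. Therefore $y_r\in\supp m(1)$, and
\[
-Du(1,y_r)=V(1,y_r)=\frac{\ell_r\,(1,-\omega(r))}{\sqrt{1+\omega(r)^2}}.
\]
The second component vanishes for $r=0$, and $\omega(r)\ge\omega^*(h_r)$. This gives the first inequality. The second follows by integration along the vertical axis, because $\int_0^h\omega^*\ge h\,\omega^*(h)/2$.
\end{proof}

\subsection{The assumptions on the constraint}
\begin{proposition}\label{fail}
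In each of the following cases there is a game satisfying (L) and (D) with a mild solution for which no continuous field on $(0,T)\times K$ satisfies \eqref{ce}:
\begin{enumerate}[(a)]
\item $K$ is a suitable polygon with a reentrant corner;
\item $K$ is a suitable $\omega$-almost convex curve, where $\omega$ is any given modulus with $\int_0^1\omega(s)s^{-1}ds=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $m(t)=\delta_{\gamma(t)}$ solves \eqref{ce}, then $\dg=V(t,\gamma)$ a.e., as one sees with test functions that are linear in $x$ near $K$. So it suffices to find $G=G(x)$ and an optimal arc which is not $C^1$ on $(0,T)$.

(a) Let $K$ be the intersection of $\{x_2\ge-|x_1|\}$ with $[-5,5]^2$, and let $z=(2,-1)$. The shortest path from $(-1,0)$ to $z$ has a corner at the origin. With $T$ and $G$ as in the previous proof, it yields an optimal arc.

(b) Identify $\R^2$ with $\mathbb C$, and set
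\[
\varphi(s)=\int_{|s|}^1\frac{\omega(\tau)}\tau\,d\tau,\qquad c(s)=\int_0^s\exp(i\varphi(\tau))\,d\tau.
\]
Let $I=[a,b]$ have small length $r$. If $I\subset[-2r,2r]$, then $|\varphi(s)-\varphi(2r)|\le\omega(2r)\log(2r/|s|)$ on $I$. Otherwise $|s|\ge r$ on $I$, and $|\varphi'|\le\omega(r)/r$ there. In both cases
\[
1-\frac{|c(b)-c(a)|^2}{r^2}=\fint_I\Big|\dot c-\fint_I\dot c\,\Big|^2\le C\omega(r)^2.
\]
Hence, for small $s_0$, the map $c$ is bi-Lipschitz on $[-s_0,s_0]$ and its image $K$ is $\omega$-almost convex.

Take $T=3s_0/2$ and $G(c(s))=-s$. Every arc in $K$ has the form $c\circ\sigma$, with cost $\frac12\int_0^T\dot\sigma^2-\sigma(T)$. So the optimal arc from $c(-s_0)$ is $\gamma(t)=c(t-s_0)$. Its velocity has no limit as $t\to s_0$, because $\varphi(s)\to\infty$ as $s\to0$.
\end{proof}

\begin{remark}
Among Lipschitz domains, $\omega$-almost convexity is also necessary for the conclusion of Lemma \ref{reg} with $\theta=\omega$. Indeed, let $\gamma:[0,\ell]\to K$ be a unit speed shortest path between nearby points $y$ and $z$. Applying \eqref{dgmod} on dyadic intervals gives
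\[
|\dg(s)-\dg(\ell/2)|\le C\omega(\ell)\log\frac{\ell}{\min\{s,\ell-s\}}.
\]
Hence $1-|y-z|^2/\ell^2\le C\omega(\ell)^2$. Since $\ell\le C|y-z|$, this implies \eqref{ac}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABC} P. Albano, V. Basco, P. Cannarsa, \emph{The distance function in the presence of an obstacle}, arXiv:2103.14960.
\bibitem{AA} R. Alexander, S. Alexander, \emph{Geodesics in Riemannian manifolds-with-boundary}, Indiana Univ. Math. J. 30 (1981), 481--488.
\bibitem{AAB} L. Ambrosio, O. Ascenzi, G. Buttazzo, \emph{Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands}, J. Math. Anal. Appl. 142 (1989), 301--316.
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal control and viscosity solutions of Hamilton--Jacobi--Bellman equations}, Birkh\"auser, 1997.
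\bibitem{BLW} J.-D. Boissonnat, A. Lieutier, M. Wintraecken, \emph{The reach, metric distortion, geodesic convexity and the variation of tangent spaces}, J. Appl. Comput. Topol. 3 (2019), 29--58.
\bibitem{CC} P. Cannarsa, R. Capuani, \emph{Existence and uniqueness for Mean Field Games with state constraints}, arXiv:1711.01063.
\bibitem{CCC1} P. Cannarsa, R. Capuani, P. Cardaliaguet, \emph{$C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games}, Math. Eng. 1 (2019), 174--203.
\bibitem{CCC} P. Cannarsa, R. Capuani, P. Cardaliaguet, \emph{Mean Field Games with state constraints: from mild to pointwise solutions of the PDE system}, arXiv:1812.11374.
\bibitem{CCMW} P. Cannarsa, W. Cheng, C. Mendico, K. Wang, \emph{Weak KAM approach to first-order Mean Field Games with state constraints}, arXiv:2004.06505.
\bibitem{GMS} J. Gianatti, F. Mierez, F. J. Silva, \emph{Approximation of deterministic mean field games with state constraints}, arXiv:2612.37710.
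\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--252.
\bibitem{IK} H. Ishii, S. Koike, \emph{A new formulation of state constraint problems for first-order PDEs}, SIAM J. Control Optim. 34 (1996), 554--571.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.
\bibitem{Ly} A. Lytchak, \emph{Almost convex subsets}, Geom. Dedicata 115 (2005), 201--218.
\bibitem{Ma} J. N. Mather, \emph{Action minimizing invariant measures for positive definite Lagrangian systems}, Math. Z. 207 (1991), 169--207.
\bibitem{MN} H. Mitake, P. Ni, \emph{Optimal semiconcavity with fractional modulus for Hamilton--Jacobi equations with Neumann boundary conditions}, arXiv:2605.23248.
\bibitem{SM} S. Sadeghi Arjmand, G. Mazanti, \emph{Nonsmooth mean field games with state constraints}, arXiv:2110.15713.
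\bibitem{So} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24 (1986), 552--561.
\end{thebibliography}
\end{document}
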